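\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\imp}{\twoheadrightarrow}
\newcommand{\pp}{\upuparrows}
\newcommand{\R}{\mathbb{R}}

\title{On improvement and equilibria in randomised two-player game structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three properties of a finite deterministic two-player game structure are known to be equivalent when they are required for all preferences: there is no improvement cycle of length four; every subgame has a pure Nash equilibrium; improvement always terminates. So each of them can be read off the $2\times 2$ substructures. This article asks how large the substructures need to be when the profiles yield lotteries and the players maximise expected utility.

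The three properties get three different answers. The first one holds iff the lotteries of every $2\times2$ substructure form a possibly degenerate trapezoid. The second one holds iff, in addition, one explicit family of $3\times3$ substructures is avoided, so it is decidable in cubic time. The third one has minimal obstructions of size $k\times k$ for all $k\geq3$, already with three outcomes. The article also characterises the sets of lotteries over which the first property still implies the third.
\end{abstract}

\section{Introduction}

Mechanisms often toss coins, \textit{e.g.}, to break a tie or to choose who decides. This article studies what coin tosses do to the guarantees of stability that are known for deterministic two-player mechanisms. The definition below is that of a game structure as used by Le Roux~\cite{LR14}, with lotteries in place of outcomes.

\begin{definition}[Randomised game structure]
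A (randomised, two-player) structure is a tuple $\langle S_a,S_b,O,v\rangle$ where
\begin{itemize}
\item $S_a$ and $S_b$ are non-empty sets (the strategies of players $a$ and $b$),
\item $O$ is a non-empty finite set (the outcomes),
\item $v$ maps each profile in $S_a\times S_b$ to a lottery, \textit{i.e.}, to a probability vector in $\R^O$.
\end{itemize}
It is deterministic if each of these lotteries is a single outcome. A substructure is a restriction to non-empty subsets of $S_a$ and $S_b$, and a rectangle is a $2\times2$ substructure.
\end{definition}

Structures are finite except in Section~\ref{sect:inf}. They are displayed as matrices where $a$ chooses the row and $b$ the column. The players themselves never randomise.

\begin{definition}[Utilities, improvement, and Nash equilibrium]
Utilities are linear forms $u_a,u_b$ on $\R^O$. They turn a structure into a game, and its substructures into subgames. For $P\in\{a,b\}$, let $x<_Py$ stand for $u_P(x)<u_P(y)$, and likewise for $\leq_P$.
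\begin{itemize}
\item An improvement step $\sigma\imp_P\sigma'$ is a change of strategy by $P$ alone with $v(\sigma)<_Pv(\sigma')$. It is maximising if the new strategy is a best response.
\item A Nash equilibrium (NE) is a profile from which there is no improvement step.
\item A game has the finite improvement property (FIP, see~\cite{MS96}) if every sequence of improvement steps is finite.
\item The maximising improvement is weakly terminating if from every profile some sequence of maximising steps reaches an NE.
\end{itemize}
\end{definition}

Let us consider three properties of a structure, each of which implies the previous one.
\begin{enumerate}
\item[(A)] For all utilities, there is no improvement cycle of length four.
\item[(B)] For all utilities, every subgame has an NE.
\item[(C)] For all utilities, the game has the FIP.
\end{enumerate}
Let us call a rectangle \emph{tied} if one of its rows or columns has two equal entries. It is proved in~\cite{LR14} that for deterministic structures each of (A), (B), and (C) holds iff all rectangles are tied. The equivalence with (C) also appears in earlier work by Kukushkin~\cite{Kuk07} and by Boros, Gurvich, Makino, and Papp~\cite{BGMP10}, where these structures are called totally tight.

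Lotteries change the picture in two ways. First, ties are no longer needed. If each player proposes an outcome and a fair coin selects one of the proposals, then (C) holds, although there may be no tied rectangle. Second, rectangles no longer suffice. In the left-hand structure below, $012$ stands for the lottery $(0,\frac13,\frac23)$, and so on. Each of its rectangles has an NE for all utilities, as will be clear from Observation~\ref{obs:trap}. Yet $u_a=(3,9,0)$ and $u_b=(9,3,0)$ yield the right-hand game, which has none.
\[
\begin{array}{|c|c|c|}\hline 012&102&012\\\hline 201&201&210\\\hline 201&102&120\\\hline\end{array}
\hspace{2cm}
\begin{array}{|c|c|c|}\hline 3,1&1,3&3,1\\\hline 2,6&2,6&5,7\\\hline 2,6&1,3&7,5\\\hline\end{array}
\]
Hence the question: \emph{how large are the substructures that one must inspect in order to certify (A), (B), or (C) for a randomised structure?} The answers are $2\times2$, $3\times3$, and unbounded, respectively.

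Section~\ref{sect:fip} observes that (A) holds iff all rectangles are trapezoids. It shows that (C) follows when these trapezoids are all degenerate (Theorem~\ref{thm:degenerate}), and deduces over which sets of lotteries (A) implies (C). Section~\ref{sect:large} builds arbitrarily large structures that fail (C) although all their proper substructures satisfy it (Theorem~\ref{thm:large}). Section~\ref{sect:ne} proves the main result, Theorem~\ref{thm:main}: among the structures satisfying (A), the only obstructions to (B) belong to a three-parameter family of $3\times3$ structures, which contains the example above. Section~\ref{sect:inf} derives existence of NE for continuous structures on compact strategy sets that avoid the $2\times 2$ and $3\times 3$ obstructions.

Three remarks relate this to earlier work. First, the prototype of such results is Shapley's theorem~\cite{Sha64} that a real matrix has a saddle point if all its $2\times2$ submatrices have one. No fixed size works for individual bimatrix games, since there are minimal NE-free games of every square size from $2\times 2$ on~\cite{BGM09}. Boros \textit{et al.}~\cite{BEGMO16} list the strongest sufficient conditions that exclude ordinal types of $2\times2$ subgames. Theorem~\ref{thm:main} is an equivalence, and its obstructions are affine rather than ordinal.

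Second, a game without payoff ties has the FIP if all its $2\times2$ subgames are dominance-solvable~\cite{BEGMO08}; see also~\cite{BS23}. It follows that (A) implies (C) when no rectangle is tied, just as it does when all of them are. So the phenomena described here come from the interplay between tied and untied rectangles.

Third, Gurvich and Naumova~\cite{GN22} also study structures with vector entries and linear payoffs. They relate existence of NE in the whole game to variants of tightness, a global condition, whereas this article is about subgames and local conditions.

\section{Forbidden rectangles and terminating improvement}\label{sect:fip}

For vectors $d$ and $e$, let $d\pp e$ mean that one of them is a non-negative multiple of the other. Equivalently, no linear form is positive on one and negative on the other. Note that if $d\pp e$ and $u(d)<0\leq u(e)$ for a linear form $u$, then $e=0$.

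\begin{definition}[Trapezoids and forbidden rectangles]
The rectangle
\[\begin{array}{|c|c|}\hline x&y\\\hline z&w\\\hline\end{array}\]
is a \emph{trapezoid} if $z-x\pp w-y$ or $y-x\pp w-z$, and it is \emph{forbidden} otherwise. It is \emph{flat} if its entries are collinear. A trapezoid is \emph{proper} if it is neither tied nor flat.
\end{definition}

Tied rectangles are trapezoids. A deterministic structure has no other trapezoids, so the word ``forbidden'' agrees with~\cite{LR14}. Observation~\ref{obs:trap} below settles Property (A).

\begin{observation}\label{obs:trap}
A rectangle is forbidden iff some utilities give it an improvement cycle, iff some utilities leave it without NE.
\end{observation}

\begin{proof}
A $2\times2$ game has no NE iff its four profiles form a cycle. Such a cycle requires that $u_a$ have opposite signs on $z-x$ and $w-y$, and $u_b$ on $y-x$ and $w-z$. Conversely, two such forms yield a cycle, after negating one of them if necessary.
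\end{proof}

Definition~\ref{def:tour} below describes a cycle by the rows and columns along which it travels. Utilities are called \emph{generic} if each of them separates the distinct lotteries of the matrix. Existence of a cycle and absence of NE are witnessed by strict inequalities, so by a small perturbation one may always witness them with generic utilities.

\begin{definition}[Tours, friendly and hostile moves]\label{def:tour}
A \emph{line} is a row or a column. Its \emph{mover} is $a$ for a column and $b$ for a row. Given lines $(L_p)_{p\in\mathbb Z/n\mathbb Z}$ that are alternately rows and columns, let $u_p$ be the utility of the mover of $L_p$. For $p$ and $q$ of opposite parities, let $c_{p,q}=c_{q,p}$ be the entry where $L_p$ and $L_q$ cross, and let
\[x_p:=c_{p-1,p}\qquad\qquad d_p:=x_{p+1}-x_p.\]
These lines form a \emph{tour} if $u_p(d_p)>0$ for all $p$. Move $p$, which leads from $x_p$ to $x_{p+1}$ along $L_p$, is \emph{friendly} if $u_{p+1}(d_p)>0$ and \emph{hostile} if $u_{p+1}(d_p)<0$.
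\end{definition}

A shortest improvement cycle is a tour, since consecutive steps of one player can be merged. For generic utilities every move is friendly or hostile. Moreover, since $x_{p+2}-x_{p-1}=d_{p-1}+d_p+d_{p+1}$, every tour satisfies
\begin{equation}\label{eq:three}
u_{p+1}(x_{p+2}-x_{p-1})>u_{p+1}(d_p).
\end{equation}

Lemma~\ref{lem:zs} below is due to Boros \textit{et al.}~\cite{BEGMO08}, and a short proof is included in the appendix. Theorem~\ref{thm:degenerate} then extends both this lemma and the deterministic case.

\begin{lemma}\label{lem:zs}
A finite zero-sum game without improvement cycles of length four has the FIP.
\end{lemma}

\begin{theorem}\label{thm:degenerate}
If a finite structure has neither forbidden rectangles nor proper trapezoids, it has the FIP for all utilities.
\end{theorem}

\begin{proof}
Towards a contradiction, let us consider generic utilities and a shortest cycle, which is a tour of length at least six. Not all moves are friendly, or $u_a$ would increase forever. Not all moves are hostile, or the tour would also be a cycle for the utilities $(u_a,-u_a)$, contradicting Observation~\ref{obs:trap} and Lemma~\ref{lem:zs}. So let us assume that move $2$ is friendly and move $3$ is hostile. Then $x_2,x_3,x_4$ are not collinear, since the two utilities have the same sign on $d_2$ and opposite signs on $d_3$.

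By~\eqref{eq:three} we have $u_1(x_1)<u_1(x_4)$. If $c_{1,4}=x_4$, going from $x_1$ to $x_5$ via $c_{1,4}$ would shorten the cycle. If $c_{0,3}=x_1$, so would going from $x_0$ to $x_4$ via $c_{0,3}$. Hence $c_{1,4}\neq x_4$ and $c_{0,3}\neq x_1$.

Every rectangle is tied or flat by assumption. The one whose entries are $x_2,x_3,x_4,c_{1,4}$ in cyclic order is not flat, so $c_{1,4}=x_2$. Therefore the rectangle $R$ on $L_0,L_1,L_3,L_4$ has entries $x_1,x_2,x_4,c_{0,3}$ in cyclic order. Let us distinguish two cases by means of the rectangle with entries $x_1,x_2,x_3,c_{0,3}$. If $x_1,x_2,x_3$ are not collinear, that rectangle is tied, so $c_{0,3}=x_3$. If they are collinear, $c_{0,3}$ lies in their affine span, whereas $x_4$ does not. In both cases $R$ is neither flat nor tied, contradiction.
\end{proof}

Corollary~\ref{cor:sets} below shows that every proper trapezoid, whatever its shape, can be used to ruin the FIP.

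\begin{corollary}\label{cor:sets}
For a set $X$ of lotteries, the following are equivalent.
\begin{enumerate}
\item No proper trapezoid has its four entries in $X$.
\item Every finite structure with entries in $X$ and without forbidden rectangles has the FIP for all utilities.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:degenerate} gives $1\Rightarrow2$. Conversely, a proper trapezoid provides $x,y,z,w\in X$ and $\lambda>0$ such that $z-x=\lambda(w-y)$, where $w-y$ and $y-z$ are linearly independent. The structure below has this trapezoid in rows $1,3$ and columns $2,3$, and its other rectangles are tied.
\[\begin{array}{|c|c|c|}\hline y&x&y\\\hline z&z&y\\\hline z&z&w\\\hline\end{array}\]
Let $u_a(w-y)=u_a(y-z)=u_b(y-z)=1$ and $u_b(w-y)<-\max(1,1/\lambda)$. Then $x<_az<_ay<_aw$ and $w<_bz<_by<_bx$, whence the cycle
\[(3,1)\imp_a(1,1)\imp_b(1,2)\imp_a(2,2)\imp_b(2,3)\imp_a(3,3)\imp_b(3,1).\qedhere\]
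\end{proof}

The above matrix has the shape of the $3\times3$ game by which~\cite{LR14} shows that a ``Pareto-useless confluence'' can create a cycle. There $x,y,z,w$ are the payoff pairs $(0,3)$, $(2,2)$, $(1,1)$, $(3,0)$. That very game comes from fair coins: let three outcomes pay $(0,3)$, $(4,1)$, and $(2,-1)$, let $x$ be the first outcome, and let $y,z,w$ be the three fair tosses between two outcomes. The trapezoid is then a parallelogram.

\subsection{Arbitrarily large obstructions}\label{sect:large}

In view of Corollary~\ref{cor:sets} one may hope to characterise (C) by slightly larger substructures. Theorem~\ref{thm:large} below rules this out.

\begin{theorem}\label{thm:large}
For every $k\geq3$ there is a $k\times k$ structure with three outcomes that has an improvement cycle for some utilities, and whose proper substructures have the FIP for all utilities.
\end{theorem}

\begin{proof}
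Let $[s,t]$ denote the lottery $(\frac{s}{2k},\frac{t}{2k},1-\frac{s+t}{2k})$. Up to additive constants, the utilities are $u_a[s,t]=\alpha s+\alpha't$ and $u_b[s,t]=\beta s+\beta't$ with arbitrary real coefficients. Let us index rows and columns from $0$ to $k-1$, and call $1,\dots,k-2$ the middle rows. Let $v(0,0):=[k,k-1]$ and $v(i,0):=[k,0]$ for $i\geq1$. For $j\geq1$ and a middle row $i$, let
\[v(0,j):=[0,k-1],\qquad v(k-1,j):=[0,1],\qquad
v(i,j):=\begin{cases}[k+1-i,0]&\text{if }j\leq i,\\ {[k-1-i,0]}&\text{if }j>i.\end{cases}\]
The case $k=5$ is displayed below.
\[\begin{array}{|c|c|c|c|c|}\hline
{[5,4]}&[0,4]&[0,4]&[0,4]&[0,4]\\\hline
{[5,0]}&[5,0]&[3,0]&[3,0]&[3,0]\\\hline
{[5,0]}&[4,0]&[4,0]&[2,0]&[2,0]\\\hline
{[5,0]}&[3,0]&[3,0]&[3,0]&[1,0]\\\hline
{[5,0]}&[0,1]&[0,1]&[0,1]&[0,1]\\\hline
\end{array}\]
Choosing $\frac{k-1}{k}<\alpha<1=\alpha'$ and $\beta=-1$ and $\beta'=-k-1$ yields the cycle
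\[(0,0)\imp_b(0,1)\imp_a(1,1)\imp_b(1,2)\imp_a\cdots\imp_a(k-1,k-1)\imp_b(k-1,0)\imp_a(0,0).\]

It remains to show that every cycle, for any utilities, meets all rows and all columns. By merging steps, we may assume that the players alternate. If $\beta=0$, Player $b$ can improve only in row $k-1$, and either all her steps enter column $0$ or all of them leave it, which is impossible on a cycle. Negating both utilities reverses the cycles, so let us assume that $\beta<0$. Then $b$ moves only rightwards in rows $0,\dots,k-2$. So the cycle contains a leftward step in row $k-1$, which must end in $(k-1,0)$. From there $a$ can only go to $(0,0)$, so $\alpha'>0$, say $\alpha'=1$. Then $b$ leaves column $0$.

Let us follow the cycle until it enters row $k-1$ again. Meanwhile it avoids column $0$. So it does not re-enter row $0$, where $b$ would be stuck, and in a middle row $i$ Player $b$ must step from $[k+1-i,0]$ to $[k-1-i,0]$. The first step of $a$ cannot lead to row $k-1$, since $1<k-1$. So it leads to a middle row $i_1$ with
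\[\alpha(k+1-i_1)>k-1,\]
and in particular $\alpha>0$. Assume that $a$ later steps in column $j$ from a middle row $i$ to a middle row $i'$. Then $i<j\leq i'$ and $k-1-i<k+1-i'$, so $i'=j=i+1$. Eventually $a$ steps from a middle row $i_2$ to row $k-1$, so
\[\alpha(k-1-i_2)<1.\]
The two displayed inequalities give $(k-1)(k-1-i_2)<k+1-i_1$, which forces $i_2=k-2$ and $i_1=1$. So the cycle visits every profile $(i,i)$.
\end{proof}

\section{Forbidden squares and weakly terminating improvement}\label{sect:ne}

Unlike (C), Property (B) can be checked locally. Definition~\ref{def:square} below describes the only obstructions besides forbidden rectangles.

\begin{definition}[Forbidden square]\label{def:square}
Up to transposition and to permutation of rows and of columns, a forbidden square is a structure
\[\begin{array}{|c|c|c|}\hline x_1&x_2&x_1\\\hline x_0&x_3&x_4\\\hline x_0&x_2&x_5\\\hline\end{array}
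\qquad\text{with}\qquad
\begin{array}{l}x_3-x_0=\lambda_1(x_2-x_1),\\ x_4-x_1=\lambda_2(x_3-x_2),\\ x_5-x_2=\lambda_3(x_4-x_3),\end{array}\]
where $x_1,x_2,x_3$ are not collinear and, for $\mu:=\min(\lambda_1,\lambda_3)$,
\[0\leq\mu<1<\max(\lambda_1,\lambda_3),\qquad 1<\lambda_2,\qquad \mu(\lambda_2-1)<1.\]
\end{definition}

The example of the introduction has parameters $(\lambda_1,\lambda_2,\lambda_3)=(0,2,2)$. A forbidden square has no forbidden rectangle: the three equations account for three of its rectangles, and the other six are tied. Lemma~\ref{lem:square} below justifies its name.

\begin{lemma}\label{lem:square}
For some utilities, a forbidden square has no NE.
\end{lemma}

\begin{proof}
Let $d_p:=x_{p+1}-x_p$, so that $d_{p-1}+d_{p+1}=(\lambda_p-1)d_p$ for $p=1,2,3$. Since $d_1$ and $d_2$ are independent, there is a linear form $f$ with $f(d_2)=0$ and $f(d_1)=\lambda_1-1$. Then $f(d_0)=(\lambda_1-1)^2>0$ and $f(d_4)=-(\lambda_1-1)(\lambda_3-1)>0$. So some small perturbation $u_a$ of $f$ is positive on $d_0$, $d_2$, and $d_4$. Next, $d_1$ and $d_3$ are independent since $\lambda_2\neq1$, and
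\[x_0-x_5=d_2-\lambda_1d_1-\lambda_3d_3=\Big(\frac1{\lambda_2-1}-\lambda_1\Big)d_1+\Big(\frac1{\lambda_2-1}-\lambda_3\Big)d_3.\]
One of the two coefficients is positive, so some $u_b$ is positive on $d_1$, $d_3$, and $x_0-x_5$.

Now $x_0<_ax_1$ and $x_2<_ax_3$ and $x_1<_ax_4<_ax_5$, so the best responses of $a$ lie on the diagonal. But $x_1<_bx_2$ and $x_3<_bx_4$ and $x_5<_bx_0$, so $b$ can improve from every diagonal profile.
\end{proof}

Let us call a finite game \emph{critical} if it has no NE while all its proper subgames have one. Lemma~\ref{lem:critical} below does not involve lotteries. It is in substance the description of these games by Boros, Gurvich, and Makino~\cite{BGM09}, and it is proved in the appendix.

\begin{lemma}\label{lem:critical}
The lines of a critical game can be arranged in a tour that uses each of them once, and such that $u_p(c_{p,q})\leq u_p(x_p)$ for all $p$ and all $q\neq p+1$ of the opposite parity.
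\end{lemma}

In such a tour, a \emph{chord} is a pair $\{p,q\}$ of opposite parities with $q\neq p\pm1$. Let us write $p\rhd q$ for $c_{p,q}=x_p$. Lemma~\ref{lem:chords} below says that, without forbidden rectangles, every entry of the matrix repeats an entry of the tour, and that friendly moves obey a linear recurrence.

\begin{lemma}\label{lem:chords}
Let a structure without forbidden rectangles yield a critical game for some generic utilities. Then the tour from Lemma~\ref{lem:critical} has length $n\geq6$, and the following hold.
\begin{enumerate}
\item\label{c1} For every chord $\{p,q\}$, we have $p\rhd q$ or $q\rhd p$. If $p\rhd q$, then $u_q(x_p)\leq u_q(x_q)$.
\item\label{c2} If $\{p,q\}$ is a chord with $q\neq p-3$ and $u_q(x_p)\leq u_q(x_q)$, then $p\rhd q$.
\item\label{c3} If $p-1\rhd p+2$, then $x_{p+2}-x_{p-1}=\lambda_pd_p$ for some $\lambda_p\geq0$. Moreover $\lambda_p>1$ if move $p$ is friendly, and $\lambda_p<1$ if it is hostile.
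\item\label{c4} If move $p$ is friendly, then $p-1\rhd p+2$. If it is hostile, then $u_{p+1}(x_{p+2})\leq u_{p+1}(x_{p-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Observation~\ref{obs:trap} gives $n\geq6$. The signs of the edges below all come from Lemma~\ref{lem:critical}.

\ref{c1}. In the rectangle on $L_{p-1},L_p,L_{q-1},L_q$, the edges along $L_p$ and $L_{q-1}$ are $x_p-c_{p,q}$ and $c_{p-1,q-1}-x_q$. The form $u_p=u_{q-1}$ is non-negative on the first and negative on the second. So if they are related by $\pp$, then $p\rhd q$. Symmetrically, if the other two edges are related, then $q\rhd p$. The inequality is that of Lemma~\ref{lem:critical}.

\ref{c2}. Since $q\neq p-3$, the pair $\{p-1,q+1\}$ is also a chord. Let $c':=c_{p-1,q+1}$ and let us consider the rectangle on $L_{p-1},L_p,L_q,L_{q+1}$. The form $u_q$ is negative on the edge $c'-x_p$ and positive on the opposite edge $x_{q+1}-c_{p,q}$. So the other two edges satisfy $c_{p,q}-x_p\pp x_{q+1}-c'$. If $c_{p,q}\neq x_p$, genericity gives $u_p(c_{p,q}-x_p)<0\leq u_p(x_{q+1}-c')$, so $c'=x_{q+1}$. Then $u_q(x_{q+1})<u_q(x_p)\leq u_q(x_q)$, contradicting $u_q(d_q)>0$.

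\ref{c3}. In the rectangle on $L_{p-1},\dots,L_{p+2}$, the edges along $L_{p-1}$ and $L_{p+1}$ are $-d_{p-1}$ and $d_{p+1}$, on which $u_{p+1}$ has opposite signs. So the other two edges satisfy $d_p\pp x_{p+2}-x_{p-1}$. Finally~\eqref{eq:three} reads $(\lambda_p-1)u_{p+1}(d_p)>0$.

\ref{c4}. If move $p$ is friendly, \eqref{eq:three} and Assertion~\ref{c1} exclude $p+2\rhd p-1$. If it is hostile, the inequality follows from Assertion~\ref{c1} when $p+2\rhd p-1$, and from Assertion~\ref{c3} otherwise.
\end{proof}

Lemma~\ref{lem:find} below is the core of the argument. Its proof draws the tour in the plane of payoffs. The tour turns one way between two friendly moves when $a$ moves first, and the other way when $b$ does, whereas the recurrence preserves the direction of turning. So friendly moves come in isolated pairs, and a forbidden square is found around such a pair.

\begin{lemma}\label{lem:find}
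Under the assumptions of Lemma~\ref{lem:chords}, the structure contains a forbidden square.
\end{lemma}

\begin{proof}
The assertions invoked below are those of Lemma~\ref{lem:chords}.

\medskip\noindent\emph{Step 1: two consecutive moves are friendly.}
If all moves were hostile, Assertion~\ref{c4} would give $u_{p+1}(x_{p+1})<u_{p+1}(x_{p+2})\leq u_{p+1}(x_{p-1})$ for all $p$, which is impossible around a cycle. So some move $p$ is friendly. If moves $p-1$ and $p+1$ were both hostile, Assertion~\ref{c4} would give
\[u_p(x_{p+2})<u_p(x_{p+3})\leq u_p(x_p)<u_p(x_{p+1})\leq u_p(x_{p-2})<u_p(x_{p-1}),\]
contradicting $x_{p+2}-x_{p-1}=\lambda_pd_p$ with $\lambda_p>1$.

Up to shifting the indices and swapping the players, moves $2$ and $3$ are friendly and $a$ makes the even moves. So both utilities are positive on $d_2$ and $d_3$, and $1\rhd4$ and $2\rhd5$. Let $s:=\lambda_2-1>0$ and $t:=\lambda_3-1>0$, and let $o:=x_2+d_3=x_4-d_2$. Assertion~\ref{c3} gives
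\[x_1=o-sd_2,\qquad x_5=o+td_3,\qquad d_1=sd_2-d_3,\qquad d_4=td_3-d_2.\]
In particular both players strictly prefer $o$ to $x_1$ and $x_2$, and strictly prefer $x_4$ and $x_5$ to $o$. Let us also restate Assertion~\ref{c1} for a chord with $p$ odd and $q$ even:
\begin{equation}\label{eq:rule}
x_q<_ax_p\ \Rightarrow\ q\rhd p\ \Rightarrow\ x_q\leq_bx_p,
\qquad\quad
x_p<_bx_q\ \Rightarrow\ p\rhd q\ \Rightarrow\ x_p\leq_ax_q.
\end{equation}

\medskip\noindent\emph{Step 2: if $q\neq3$ is odd and $x_2<_ax_q$ and $x_q<_bx_4$, then $x_q-o$ is a multiple of $d_2$ or of $d_3$.}
This was just seen for $q\in\{1,5\}$. Otherwise $\{2,q\}$ and $\{4,q\}$ are chords, and~\eqref{eq:rule} gives $c_{2,q}=x_2$ and $c_{4,q}=x_q$. The rectangle on $L_2,L_3,L_4,L_q$ is a trapezoid, so $x_4-x_q\pp d_2$ or $x_q-x_2\pp d_3$, and the claim follows.

\medskip\noindent\emph{Step 3: moves $1$ and $4$ are hostile.}
Let $j$ be the least even integer with $j\geq6$ and $x_j\leq_bx_3$. We have $j\leq n+2$, since $x_2<_bx_3$. Then $x_3\leq_ax_{j-2}$: for $j=6$ because move $3$ is friendly, and otherwise by minimality of $j$ and~\eqref{eq:rule}. So $x_3<_ax_{j-1}$ and $x_{j-1}<_bx_3$, that is, $w:=x_{j-1}-x_3$ satisfies $u_b(w)<0<u_a(w)$. Step~2 applies to $q=j-1$. Since $o-x_3=d_3-d_2$, it shows that $w=d_3+\rho d_2$ or $w=\rho d_3-d_2$ for some real $\rho$.

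Let $D(d,e):=u_a(d)u_b(e)-u_b(d)u_a(e)$. Then $D(d_2,d_3)$ equals $D(d_2,w)$ or $D(d_3,w)$, and both are negative. The expressions for $d_1$ and $d_4$ now give
\[D(d_1,d_2)=D(d_2,d_3)=D(d_3,d_4)<0.\]
The same argument with the players swapped shows that $D(d_p,d_{p+1})>0$ whenever $p$ is odd and moves $p$ and $p+1$ are friendly. So moves $1$ and $4$ are hostile, and Assertion~\ref{c4} gives
\begin{equation}\label{eq:hostile}
x_3\leq_ax_0<_ax_1\qquad\text{and}\qquad x_5<_bx_6\leq_bx_3.
\end{equation}
Since the determinants are non-zero, neither $x_1,x_2,x_3$ nor $x_2,x_3,x_4$ are collinear.

\medskip\noindent\emph{Step 4: two candidate squares.}
By Assertion~\ref{c3}, $0\rhd3$ implies $x_0=x_3-\lambda_1d_1$, and $3\rhd6$ implies $x_6=x_3+\lambda_4d_4$. Therefore
\begin{align}
0\rhd3&\ \Rightarrow\ x_0-o=(1-\lambda_1s)d_2-(1-\lambda_1)d_3\quad\text{with }0\leq\lambda_1<1,\label{eq:x0}\\
3\rhd6&\ \Rightarrow\ x_6-o=(1-\lambda_4)d_2-(1-\lambda_4t)d_3\quad\text{with }0\leq\lambda_4<1.\label{eq:x6}
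\end{align}
If $0\rhd3$ and $0\rhd5$ and $\lambda_1s<1$, the rows $L_1,L_3,L_5$ and the columns $L_0,L_2,L_4$ form a forbidden square, exactly as displayed in Definition~\ref{def:square}. Likewise, if $3\rhd6$ and $1\rhd6$ and $\lambda_4t<1$, the lines $L_1,\dots,L_6$ form one with parameters $(\lambda_2,\lambda_3,\lambda_4)$. It remains to show that one of these two situations occurs.

\medskip\noindent\emph{Step 5: the case $n=6$.}
Here $x_6=x_0$, and $0\rhd5$ and $1\rhd6$ hold by definition of $x_0$ and $x_1$. If $0\rhd3$, then $o<_bx_5<_bx_0$ and~\eqref{eq:x0} force $\lambda_1s<1$. Otherwise $3\rhd6$, and then $x_6<_ax_1<_ao$ and~\eqref{eq:x6} force $\lambda_4t<1$.

\medskip\noindent\emph{Step 6: the case $n\geq8$.}
Now $\{0,5\}$ and $\{1,6\}$ are chords. From $x_0<_ax_1<_ax_5$ and~\eqref{eq:rule} follow $0\rhd5$ and $x_0\leq_bx_5$. So $x_0<_bx_3$ by~\eqref{eq:hostile}, and $0\rhd3$ by Assertion~\ref{c2}. Likewise, from $x_1<_bx_5<_bx_6$ follow $1\rhd6$ and $x_3<_ax_1\leq_ax_6$, and then $3\rhd6$. So we are done unless $\lambda_1s\geq1$ and $\lambda_4t\geq1$. Let us assume these two inequalities. By~\eqref{eq:x0} and~\eqref{eq:x6},
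\[x_0<_bo\qquad\text{and}\qquad o<_ax_6.\]

Let $j$ be the least even integer with $j\geq8$ and $x_j\leq_bo$, so that $j\leq n$. Let $i:=j-2$ and let us show that $o\leq_ax_i$. This is known if $i=6$. Otherwise $8\leq i\leq n-2$, so $i$ forms chords with $1$, $3$, and $5$. Minimality of $j$ gives $x_1<_bo<_bx_i$, so $x_3<_ax_1\leq_ax_i$ by~\eqref{eq:rule} and~\eqref{eq:hostile}. If we had $x_i<_ao<_ax_5$, these would also give $x_i\leq_bx_5<_bx_3$. Since $i$ is neither $0$ nor $6$ modulo $n$, Assertion~\ref{c2} would then yield both $3\rhd i$ and $i\rhd3$. This means that $x_3=x_i$, contradicting $x_3<_ax_i$.

Thus $o\leq_ax_{j-2}<_ax_{j-1}$ and $x_{j-1}<_bx_j\leq_bo$, so the two utilities have opposite signs on $x_{j-1}-o$. But Step~2 applies to $q=j-1$, so this vector is a multiple of $d_2$ or $d_3$, on which both utilities are positive, contradiction.
\end{proof}

Theorem~\ref{thm:main} below gathers the above lemmas. Its last assertion relies on a result by Takahashi and Yamamori~\cite{TY02}: if every subgame of a finite two-player game has an NE, the maximising improvement is weakly terminating.

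\begin{theorem}\label{thm:main}
For a finite randomised two-player structure, the four assertions below are equivalent.
\begin{enumerate}
\item\label{m1} There is no forbidden rectangle and no forbidden square.
\item\label{m2} For all utilities, every $2\times2$ subgame and every $3\times3$ subgame has an NE.
\item\label{m3} For all utilities, every subgame has an NE.
\item\label{m4} For all utilities, the maximising improvement is weakly terminating in every subgame.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications \ref{m4}$\Rightarrow$\ref{m3}$\Rightarrow$\ref{m2} are clear, \ref{m2}$\Rightarrow$\ref{m1} follows from Observation~\ref{obs:trap} and Lemma~\ref{lem:square}, and \ref{m3}$\Rightarrow$\ref{m4} follows from~\cite{TY02}. For \ref{m1}$\Rightarrow$\ref{m3}, let us assume that there is no forbidden rectangle and that some subgame has no NE for some utilities, which we may take generic. A minimal such subgame is critical, so it contains a forbidden square by Lemma~\ref{lem:find}.
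\end{proof}

The parameters of a forbidden square are determined by its entries, once these are arranged as in Definition~\ref{def:square}. So Assertion~\ref{m1} can be tested with $O(N^3|O|)$ arithmetic operations, where $N$ is the number of profiles. Also note that for $k\geq4$ the structures from Theorem~\ref{thm:large} satisfy Assertion~\ref{m2}. So they satisfy (B) but not (C), and the three properties are pairwise distinct.

The forbidden square of the introduction uses thirds. Corollary~\ref{cor:coins} below shows that halves would not do, although they were enough to ruin the FIP in Section~\ref{sect:fip}.

\begin{corollary}\label{cor:coins}
Let a finite structure have no forbidden rectangle. If all its proper trapezoids are parallelograms, or if all its probabilities belong to $\{0,\frac12,1\}$, then the assertions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Let us show that there is no forbidden square. In such a square $x_2-x_1$ and $x_4-x_3$ are independent, and $x_1,x_2,x_3,x_4$ form a proper trapezoid that is not a parallelogram, since $\lambda_2>1$. This settles the first case.

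In the second case, let $y-y'=\lambda(z-z')\neq0$ for some entries and some $\lambda>1$. The non-zero coordinates of $y-y'$ exceed $\frac12$ in absolute value, so $y$ and $y'$ are single outcomes. Moreover $z$ gives positive probability to $y$, and $z'$ to $y'$. In a forbidden square, $x_1$ and $x_4$ are therefore single outcomes, which have positive probability under $x_2$ and $x_3$, respectively. If $\lambda_3>1$, then $x_2$ is a single outcome too, so $x_2=x_1$. If $\lambda_1>1$, then $x_3$ is one, so $x_3=x_4$. Both are impossible.
\end{proof}

\subsection{Nash equilibrium in infinite structures}\label{sect:inf}

Since its obstructions are finite, Theorem~\ref{thm:main} also yields exact pure equilibria in infinite games, without any convexity assumption.

\begin{proposition}
Let a structure have compact strategy spaces, a jointly continuous $v$, no forbidden rectangle, and no forbidden square. Then it has an NE for all utilities.
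\end{proposition}

\begin{proof}
For each strategy of either player, the profiles from which switching to that strategy is not an improvement form a closed set. Finitely many of these sets always intersect, by Theorem~\ref{thm:main} applied to a finite substructure containing the strategies at hand. By compactness all of them intersect, and a common point is an NE.
\end{proof}

\section{Future work}

Three questions are left open. First, Theorem~\ref{thm:large} excludes a test of (C) by substructures of bounded size, but it says nothing about the complexity of deciding (C) when the number of outcomes is part of the input. Second, deterministic structures without forbidden rectangles have inductive descriptions~\cite{BGMP10,LR14}, and one would like such a description of the structures from Theorem~\ref{thm:main}. Third, players who merely rank the outcomes might move only to stochastically dominating lotteries. The conditions given here remain sufficient for the FIP and for existence of NE in that setting, but the exact obstructions are still to be found.

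\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:zs}]
Let $u$ be the payoff of $a$, and let us consider a shortest cycle, which is a tour of length $n\geq6$. The values $u(x_p)$ go up and down alternately, so a shortest interval between two consecutive values is included in the previous interval and in the next one. Let $\theta$ be a point of it that is not a value of $u$ on the matrix. The tour crosses $\theta$ at least three times, hence at least twice in each direction. Since $n\geq6$, some upward crossing $p$ and some downward crossing $q$ are not consecutive moves. If $u(c_{p,q})>\theta$, two improvement steps lead from $x_p$ to $x_{q+1}$ via $c_{p,q}$. Otherwise two improvement steps lead from $x_q$ to $x_{p+1}$ via $c_{p,q}$. Either way the cycle can be shortened, contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critical}]
Let us draw an arc from a line $L$ to a crossing line $L'$ if their common profile is optimal along $L$ for the mover of $L$. Every line has an outgoing arc, and a directed cycle of length two would be an NE. The lines of a directed cycle span a subgame in which each line keeps its optimal value, so an NE of this subgame would be an NE of the game. By criticality, every directed cycle therefore uses all the lines. Let $L_0,\dots,L_{n-1}$ be a simple directed cycle. There is no further arc, since it would close a shorter cycle. So the crossing with $L_{p+1}$ is the unique optimum along $L_p$, and in particular the lines form a tour.

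Let us assume that $u_p(c_{p,q})>u_p(x_p)$ for some $q\neq p+1$. The lines $L_q,L_{q+1},\dots,L_p$ span a proper subgame, which has an NE. This NE is optimal along some line $L_r$ with $r\neq p$, so it is the crossing of $L_r$ and $L_{r+1}$. But from there the mover of $L_{r+1}$ can improve within the subgame, to $x_{r+2}$ if $r+1\neq p$ and to $c_{p,q}$ otherwise, contradiction.
\end{proof}

\end{document}
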